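# THE HOT START OF EXPONENTIAL NONLINEAR RESCALING IN STRONGLY CONVEX DISCRETE MINIMAX

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Nonlinear Rescaling (NR) method with the exponential transformation for minimizing the maximum of $m$ strongly convex $C^3$ functions. An update is called *cold* if the previous minimizer lies outside the standard area of quadratic convergence of Newton's method for the new Lagrangian. We determine, up to absolute constants, which updates can be cold.

Let $K=G^2/(\sigma\mu)$, where $\sigma$ is the convexity modulus, $G$ bounds the differences of the gradients, and the scaling parameter $\mu$ is fixed below an explicit threshold. Let $D$ be the relative entropy of optimal multipliers with respect to the initial ones, so that $D\le\ln m$ for the uniform start. We prove, without nondegeneracy assumptions, that the *indices of the cold updates sum to $O(KD)$*. Conversely, every finite set of indices consists of cold updates for some Chebyshev center problem in which $KD$ is at most a constant times their sum. Thus in the worst case the last cold update has index of order $KD$, while the number of cold updates is only of order $\sqrt{KD}$.

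For the same class of problems we give a version of the method that takes one Newton step per update from the beginning. Its error after $k$ steps is $O(k^{-3})$ when the scaling parameter is free to decrease.

## 1. INTRODUCTION

The NR method for the discrete minimax problem

$$x^*=\operatorname{argmin}\{F(x)=\max_{1\le i\le m}f_i(x)\mid x\in\mathbb R^n\}\tag{1}$$

alternates between minimizing a smooth Lagrangian and updating the multipliers. In the experiments of [Polyak et al., 2001], on strongly convex quadratics and on Chebyshev centers, the first few updates take many Newton steps and each later update takes one. The total hardly depends on the size of the problem. The authors leave open the characterization of this "hot start".

The existing explanation is local. For a nondegenerate constrained problem there is a ball around the primal-dual solution in which Newton's method keeps converging quadratically after every update (see [Polyak, 1992], [Melman and Polyak, 1996]). The ball depends on the solution, and the argument says nothing about the updates made before it is reached.

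This explanation treats the hot start as a moment in time. We ask a different question: *which sets of updates can be cold?* We answer it for the exponential transformation and strongly convex $f_i\in C^3$.

The first contribution is the inequality

$$\sum_{s\ \rm cold}s\le 2500\,KD,$$

valid for every fixed $\mu\le\mu_0$, with the constants defined in Section 2. Neither strict complementarity nor uniqueness of the multipliers is needed. Given $G$ and $\sigma$, the bound is independent of $n$ and, for the uniform start, at most logarithmic in $m$.

The second contribution is the converse. For any finite set $T$ of positive integers we construct a nondegenerate Chebyshev center problem with $KD\le500\sum_{s\in T}s$. Its updates in $T$ are cold, and those at distance at least five from $T$ are hot. So the hot start can be gained and lost repeatedly. In the worst case, the time of the final hot start is the square of the largest possible number of cold updates, up to a constant.

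The third contribution is an algorithm that avoids cold updates. A scalar test, made before any linear system is solved, temporarily enlarges the scaling parameter. We bound the number of these interventions. With no lower limit on the scaling parameter, the algorithm solves the Chebyshev center problem to relative accuracy $\varepsilon$ with $O((\ln^2m/\varepsilon)^{1/3})$ linear systems.

After regularization, the algorithm minimizes a maximum of affine functions to accuracy $\varepsilon\le G_1R_1$ with $O((G_1R_1\ln m/\varepsilon)^{2/3})$ linear systems. Here $G_1$ bounds the gradients and $R_1$ bounds the norm of a solution. The exponent $2/3$ is known: it is attained by the accelerated schemes of [Carmon et al., 2020] and [Doikov, 2023]. Their bounds carry further logarithmic factors, four in Corollary 15 of the former paper. We remove these factors and use no acceleration scheme.

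Several tools come from earlier work. The decrease of the relative entropy along the exponential multipliers method is classical [Tseng and Bertsekas, 1993]. Third derivative bounds for the soft maximum appear in the two papers just cited. In [Laude, 2026] the step size of a Bregman proximal augmented Lagrangian method is chosen so that Newton's method converges quadratically. Deriving a rate from a "large step" condition and Hölder's inequality goes back to [Monteiro and Svaiter, 2012], and an entropic version for matrix games is used in [Karmarkar et al., 2026]. Our main new tool is the pair of Lemmas 2 and 3. Together they show that an update can be cold only if it raises the minimum of the Lagrangian by a definite amount.

Section 2 lists the assumptions, and Section 3 describes the method and Newton's area. The bound on the cold updates is proved in Section 4 and its converse in Section 5. Section 6 treats the algorithm with one Newton step per update. Some open questions are collected at the end.

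## 2. PROBLEM FORMULATION AND BASIC ASSUMPTIONS

Let $f=(f_1,\dots,f_m)$ with $m\ge2$ and $f_i\in C^3$. Let $S_m$ be the unit simplex, $L(x,\lambda)=\sum\lambda_if_i(x)$ and $F^*=F(x^*)$. Our basic assumption is

**A1** $\nabla^2f_i(x)\succeq\sigma I$ for all $x$ and $i$, where $\sigma>0$.

By the Karush-Kuhn-Tucker conditions there is $\lambda^*\in S_m$ with $L(x,\lambda^*)\ge F^*$ for all $x$. We fix any such vector.

We start from a positive $\lambda^0\in S_m$ and $x^0=\operatorname{argmin}_xL(x,\lambda^0)$. For $z\in\mathbb R^m$ write $\operatorname{osc}z=\max z_i-\min z_i$. Fix a positive $\Gamma\ge\operatorname{osc}f(x^0)$ and put $R=\sqrt{\Gamma/\sigma}$. Since $F^*\le F(x^0)$ and $L(x^*,\lambda^0)\le F^*$, we have

$$\min_if_i(x^0)\ge F^*-\Gamma,\qquad\|x^0-x^*\|\le\sqrt2R.\tag{2}$$

Let $\Omega$ be the closed ball of radius $4R$ around $x^0$. Choose $G>0$ and $M\ge1/R$ such that, on $\Omega$ and for all $i,j,v$,

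**A2** $\|\nabla f_i-\nabla f_j\|\le G$,

**A3** $\|\nabla^2f_i-\nabla^2f_j\|\le GM$ and $|\nabla^3f_i[v,v,v]|\le M\|v\|(\nabla^2f_iv,v)$.

Such constants exist by compactness. For quadratic $f_i$, condition A2 gives $\|\nabla^2f_i-\nabla^2f_j\|\le G/(4R)$, so one can take $M=1/R$.

With $\mathrm{KL}(\lambda,\nu)=\sum\lambda_i\ln(\lambda_i/\nu_i)$ we put

$$\mu_0=G/M,\qquad K=\frac{G^2}{\sigma\mu},\qquad D=\mathrm{KL}(\lambda^*,\lambda^0).$$

We denote by $E_\lambda$ and $\operatorname{Var}_\lambda$ the mean and the variance with weights $\lambda$. We also use the Hellinger distance $h(\lambda,\nu)=\|\sqrt\lambda-\sqrt\nu\|$, which satisfies

$$h(\lambda,\nu)^2\le\mathrm{KL}(\lambda,\nu),\qquad (E_\lambda y^2)^{1/2}\le(E_\nu y^2)^{1/2}+h(\lambda,\nu)\max_i|y_i|.\tag{3}$$

The first inequality is standard, and the second is the triangle inequality.

## 3. NONLINEAR RESCALING METHOD AND NEWTON'S AREA

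It is convenient to work with $a=1/\mu$ and $a_0=1/\mu_0$. Let $\lambda[z]\in S_m$ be the vector proportional to $(\lambda_ie^{z_i})$, so that $\lambda[z][z']=\lambda[z+z']$. Put

$$\mathcal L(x,\lambda,a)=a^{-1}\ln E_\lambda e^{af(x)}.$$

This function is $\sigma$-strongly convex in $x$ and lies between $L(x,\lambda)$ and $F(x)$. The NR method is

$$x^{s+1}=\operatorname{argmin}_x\mathcal L(x,\lambda^s,a),\qquad\lambda^{s+1}=\lambda^s[af(x^{s+1})].\tag{4}$$

We call (4) *update $s$*. For $\psi(t)=e^t-1$ the Lagrangian of [Polyak et al., 2001] equals $\mu(e^{\mathcal L/\mu}-1)$, so (4) generates their iterates. We always apply Newton's method to the logarithmic form $\mathcal L$.

A *state* is a triple $(x,\lambda,a)$ with positive $\lambda\in S_m$ and $a\ge a_0$. To a state we attach

$$\xi=\lambda[-af(x)],\qquad\varphi=\mathcal L(\cdot,\xi,a),\qquad p=\varphi(x),\qquad r=\frac{\sqrt\sigma}{aG}.$$

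Thus $\lambda$ is the result of updating $\xi$ at $x$. Note that $r/\sqrt\sigma\le1/M\le R$.

Differentiation gives $\nabla\varphi(x)=\nabla_xL(x,\lambda)$ and $\nabla^2\varphi(x)=H(x,\lambda,a)$, where

$$(H(x,\lambda,a)v,v)=E_\lambda q+a\operatorname{Var}_\lambda z,\qquad z_i=(\nabla f_i(x),v),\quad q_i=(\nabla^2f_i(x)v,v).\tag{5}$$

The Newton decrement of the state is

$$\delta(x,\lambda,a)=\big(H(x,\lambda,a)^{-1}\nabla_xL(x,\lambda),\nabla_xL(x,\lambda)\big)^{1/2}.$$

**Lemma 1** *Let $\|x-x^*\|\le2R$ and $\delta=\delta(x,\lambda,a)\le r/8$. Then Newton's method with full steps, applied to $\varphi$ from $x$, stays in $\Omega$, and its decrements satisfy $\delta_{j+1}\le4\delta_j^2/r$. The minimizer $\hat x$ of $\varphi$ satisfies*

$$\|\hat x-x\|\le2\delta/\sqrt\sigma,\qquad\varphi(x)-\varphi(\hat x)\le\delta^2.$$

*Proof.* Let $\tilde z=z-E_\lambda z$. On $\Omega$ we have $|\tilde z_i|\le G\|v\|$. Differentiating once more gives

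$$\nabla^3\varphi(x)[v,v,v]=E_\lambda\nabla^3f[v,v,v]+3aE_\lambda(\tilde zq)+a^2E_\lambda\tilde z^3.$$

Since $M\le aG$, the modulus of this expression is at most

$$4aG\|v\|(Hv,v)\le2\Lambda(Hv,v)^{3/2},\qquad\Lambda=2/r.$$

The same calculation applies at every point of $\Omega$, so $\varphi$ is self-concordant there.

We use two standard consequences, valid for $\Lambda\delta<1$ (see [Nesterov, 2018], Sections 5.1–5.2). A Newton step produces a decrement at most $\Lambda\delta^2/(1-\Lambda\delta)^2$. Also,

$$\varphi(x)-\varphi(y)\le\Lambda^{-2}(-\Lambda\delta-\ln(1-\Lambda\delta)).$$

Their proofs use self-concordance only along the step and along $[x,y]$, respectively.

Here $\Lambda\delta\le1/4$, so inductively $\delta_{j+1}\le4\delta_j^2/r\le\delta_j/2$. The $j$-th step has length at most $\delta_j/\sqrt\sigma$. The total length is therefore at most $2\delta/\sqrt\sigma\le R/4$, and by (2) all the segments involved lie in $\Omega$. The iterates converge to $\hat x$, and the last claim follows by taking $y=\hat x$. ∎

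The point $x^s$ is the starting point for update $s$. The decrement of $\mathcal L(\cdot,\lambda^s,a)$ at this point is $\delta(x^s,\lambda',a)$, where $\lambda'=\lambda^s[af(x^s)]$ is the *dual predictor*.

We call update $s\ge1$ **hot** if $\delta(x^s,\lambda',a)\le r/8$, and **cold** otherwise. The initial minimization, $s=0$, is not counted.

## 4. THE COLD UPDATES OF THE NR METHOD

**Theorem 1** *Assume A1–A3 and let $0<\mu\le\mu_0$ be fixed. Then the method (4) satisfies*

$$\sum_{s\ \rm cold}s\le2500\,KD.$$

*In particular, at most $71\sqrt{KD}$ updates are cold, and every update with $s>2500KD$ is hot.*

The proof rests on two lemmas, stated in the generality needed in Section 6. The first bounds the decrement by a Hellinger distance. It allows individual multipliers to change by arbitrarily large factors.

**Lemma 2** *Let $(x,\lambda,a)$ and $(x,\lambda',a)$ be states with $x\in\Omega$. Suppose that $\kappa=h(\lambda,\lambda')^2/a\le c^2r^2$ for some $c>0$. Write $\|v\|_\lambda^2=(H(x,\lambda,a)v,v)$. Then*

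$$\|v\|_\lambda\le(1+2c)\|v\|_{\lambda'}\quad\text{for all }v,\tag{6}$$

$$\delta(x,\lambda',a)\le(2+c)\sqrt\kappa+(1+2c)\,\delta(x,\lambda,a).\tag{7}$$

*Proof.* With $h=h(\lambda,\lambda')$ the hypothesis reads $h\sqrt a\,G\le c\sqrt\sigma$. Take $z,q$ from (5) and put

$$\tilde z=z-E_{\lambda'}z,\qquad y_i=(q_i-\min q+a\tilde z_i^2)^{1/2}.$$

By A2, A3 and $M\le aG$ we have $y_i\le\sqrt{2a}\,G\|v\|$. Moreover,

$$\|v\|_{\lambda'}^2=\min q+E_{\lambda'}y^2,\qquad\|v\|_\lambda^2\le\min q+E_\lambda y^2.$$

Hence (3) gives $\|v\|_\lambda\le\|v\|_{\lambda'}+\sqrt2c\sqrt\sigma\|v\|$, which implies (6).

Next use the identity

$$\lambda_i'-\lambda_i=2\sqrt{\lambda_i'}\big(\sqrt{\lambda_i'}-\sqrt{\lambda_i}\big)-\big(\sqrt{\lambda_i'}-\sqrt{\lambda_i}\big)^2.$$

Multiplying it by $\tilde z_i$ and summing, we obtain

$$|E_{\lambda'}z-E_\lambda z|\le2h(\operatorname{Var}_{\lambda'}z)^{1/2}+h^2G\|v\|\le(2+c)\sqrt\kappa\,\|v\|_{\lambda'}.$$

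Together with $|E_\lambda z|\le\delta(x,\lambda,a)\|v\|_\lambda$ and (6), this proves (7). ∎

The second lemma bounds the same distance by the increase of $p$.

**Lemma 3** *Let $(x,\lambda,a)$ and $(x^+,\lambda^+,a^+)$ be states related by*

$$\lambda'=\lambda[\tau f(x)],\qquad w=a^+(f(x^+)-f(x)),\qquad\lambda^+=\lambda'[w],$$

*where $0<\tau\le\min\{a^+,2a\}$ and $b=a+\tau-a^+\ge0$. Put $\theta=\tau/a$ and $W=\theta\,\mathrm{KL}(\lambda,\xi)+\mathrm{KL}(\lambda,\lambda^+)$. Then $\xi^+=\xi[bf(x)]$ and*

$$p^+-p\ge W/a^++L(x^+,\lambda)-L(x,\lambda).\tag{8}$$

*If $\operatorname{osc}w\le0.03$, then $h(\lambda,\lambda')^2\le6W$.*

*Proof.* We have $bf(x)+a^+f(x^+)=af(x)+\tau f(x)+w$. This gives the formula for $\xi^+$ and the identity

$$a^+p^+=ap+\ln E_\lambda e^{\tau f(x)+w}-\ln E_\xi e^{bf(x)}.$$

Since $0\le b\le a$, Jensen's inequality yields

$$\ln E_\xi e^{bf(x)}\le bp.\tag{9}$$

Consider the convex function

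$$\Phi(y)=\ln E_\lambda e^y-E_\lambda y=\mathrm{KL}(\lambda,\lambda[y]).$$

We have $\Phi(\tau f(x)+w)=\mathrm{KL}(\lambda,\lambda^+)$ and $\Phi(-af(x))=\mathrm{KL}(\lambda,\xi)=a(L(x,\lambda)-p)$. Therefore

$$a^+p^+\ge(a+\tau-b)p+W+E_\lambda w,$$

which is (8).

Now let $\operatorname{osc}w\le0.03$. For $0\le t\le1$, the operation $[tw]$ changes each weight, and hence each variance, by a factor between $e^{-0.03}$ and $e^{0.03}$. We use the convexity of $\Phi$ and then the formula $\Phi(y)=\int_0^1(1-t)\operatorname{Var}_{\lambda[ty]}y\,dt$ to get

$$W\ge(1+\theta)\,\Phi\Big(\frac w{1+\theta}\Big)\ge\frac{e^{-0.03}\operatorname{Var}_\lambda w}{2(1+\theta)}.$$

As $\theta\le2$, it follows that $(\operatorname{Var}_\lambda w)^{1/2}\le2.5\sqrt W$.

The curve $t\mapsto\sqrt{\lambda'[tw]}$ has speed $\frac12(\operatorname{Var}_{\lambda'[tw]}w)^{1/2}$. With $h=h(\lambda,\lambda')$, this and (3) give

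$$h(\lambda',\lambda^+)\le0.51(\operatorname{Var}_{\lambda'}w)^{1/2}\le0.51\,(2.5\sqrt W+0.03h).$$

Also $h(\lambda,\lambda^+)\le\sqrt W$ by (3). The triangle inequality now gives $h\le2.32\sqrt W$, and so $h^2\le6W$. ∎

*Proof of Theorem 1.* For $s\ge1$ the state $(x^s,\lambda^s,a)$ has $\xi=\lambda^{s-1}$, zero decrement, and value $p_s=\min_x\mathcal L(x,\lambda^{s-1},a)\le F^*$. In particular $x^s$ minimizes $L(\cdot,\lambda^s)$. Lemma 3 with $\tau=a^+=a$ gives

$$g_s:=p_{s+1}-p_s\ge\mu W_s+\frac\sigma2\|x^{s+1}-x^s\|^2.\tag{10}$$

Hence $p_s\ge p_1\ge L(x^0,\lambda^0)\ge F^*-\Gamma$. Since $\mathcal L(x^*,\lambda^{s-1},a)\le F^*$, strong convexity yields $\|x^s-x^*\|\le\sqrt2R$. All iterates therefore lie in $\Omega$.

By (4),

$$\mathrm{KL}(\lambda^*,\lambda^{s-1})-\mathrm{KL}(\lambda^*,\lambda^s)=a(L(x^s,\lambda^*)-p_s)\ge a(F^*-p_s)\ge a\sum_{j\ge s}g_j.$$

Summing over $s\ge1$, we obtain

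$$\sum_{s\ge1}s\,g_s\le\mu D.\tag{11}$$

Suppose that $g_s\le r^2/2500$. By A2 and (10),

$$\operatorname{osc}w\le aG\|x^{s+1}-x^s\|\le\sqrt{2g_s}/r\le0.03.$$

Lemma 3 and (10) give $\kappa=\mu h(\lambda^s,\lambda')^2\le6g_s\le(r/20)^2$. Lemma 2 with $c=1/20$ then gives $\delta(x^s,\lambda',a)\le2.05\,r/20<r/8$, so the update is hot.

Thus every cold update has $g_s>r^2/2500=\mu/(2500K)$, and (11) proves the inequality. Finally, $N$ distinct positive integers sum to at least $N^2/2$, which gives the bound on the number of cold updates. ∎

Since $\|x^s-x^*\|\le\sqrt2R$, Lemma 1 applies to every hot update. In particular, a hot update satisfies

$$\operatorname{osc}\,a\big(f(x^{s+1})-f(x^s)\big)\le1/4.\tag{12}$$

## 5. CHEBYSHEV CENTER PROBLEMS WITH PRESCRIBED COLD UPDATES

In the Chebyshev center problem $f_i(x)=\|x-y_i\|^2$. The next theorem shows that Theorem 1 is sharp already for this class. The cold updates that we construct are actual failures of the Newton step, so they do not depend on the threshold $r/8$.

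**Theorem 2** *Let $T$ be a finite nonempty set of positive integers. For every sufficiently small $\mu>0$ there are $|T|+2$ affinely independent points in $\mathbb R^{|T|+1}$, with all optimal multipliers positive, and a positive starting vector $\lambda^0$ such that A1–A3 hold with $\mu\le\mu_0$ and*

1. *$KD\le500\sum_{t\in T}t$;*
2. *every update $t\in T$ is cold, and if it is performed with one Newton step, with any step length in $(0,1]$, then the ratio of two of the new multipliers is wrong by a factor greater than $e^4$;*
3. *every update $s\ge1$ at distance at least $5$ from $T$ is hot.*

Taking $T=\{1,\dots,N\}$ and $T=\{N\}$ shows that the orders $\sqrt{KD}$ and $KD$ in Theorem 1 are both attained.

*Proof.* Take an orthonormal basis $e_0$, $e_t$ $(t\in T)$ and the points

$$y_\pm=\pm e_0,\qquad y_t=\rho e_t,\qquad\rho^2=1+10\mu.$$

We may take $\sigma=2$, $G=4\rho$, $\Gamma=4\rho^2$ and $M=1/R$. Then $\mu_0=4\sqrt2\rho^2>\mu$. Put $P=2\rho^2/\mu$, so that $K=4P$, and assume that $P\ge10^6|T|$.

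We start with $\lambda_+=\lambda_-$. By symmetry this equality persists, and the $e_0$-coordinates of all iterates and Newton steps vanish. Put

$$\omega=\lambda_++\lambda_-,\qquad z_t=2\rho x_t/\mu,\qquad q_t=P\lambda_t/\omega.$$

Then $a(f_t-f_\pm)=10-z_t$. Since $x^s=\sum\lambda_i^sy_i$, the method becomes

$$q_t^{s+1}=q_t^s\,e^{10-z_t^{s+1}},\qquad z_t^s=P\lambda_t^s=\omega^sq_t^s,\qquad\omega^s=1-P^{-1}\sum_tz_t^s.\tag{13}$$

We define $\lambda^0$ by $q_t^0=e^{-10t}$.

We claim that $q_t^s\le11$ for all $s,t$. At a first violation the largest $q_t$ has just increased, so its $z_t$ is below $10$. Then all $z_t$ are below $10$ and $\omega\ge0.999$. This gives $q_t=z_t/\omega<11$, a contradiction. Consequently $\omega^s\ge1-11|T|/P\ge0.999$ for all $s$.

*Statement 1.* At the solution all the functions are equal, and $\lambda_t^*=10/P$. Since $\omega^*\le\omega^0$,

$$D\le\frac{10}P\sum_{t\in T}\Big(\ln\frac{10}{0.999}+10t\Big)\le\frac{124}P\sum_{t\in T}t.$$

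*Statement 2.* Fix $t\in T$. For $s\le t$ we have $z_t^s\le q_t^s\le e^{10(s-t)}$. Hence

$$z_t^t\le1,\qquad\ln q_t^t=-\sum_{s=1}^tz_t^s\ge-1.001.$$

By (13), $z_t^{t+1}+\ln z_t^{t+1}\ge8.99$, and so $z_t^{t+1}>7$. Thus (12) fails, and update $t$ is cold.

To examine the Newton step, note that up to a constant

$$a\mathcal L=\frac{\|z\|^2}{2P}+\ln\Big(\omega+\sum_{j\in T}\lambda_je^{10-z_j}\Big).\tag{14}$$

Let $\lambda'$ be the predictor and $u_j=P\lambda_j'$. Then $u_j\le11e^{10}$, so $\sum_{j\in T}\lambda_j'\le1/2$. Newton's equations in the variables $z$ are

$$(1+u_j)\Delta_j=u_j-z_j+u_j\sum_{i\in T}\lambda_i'\Delta_i,\qquad j\in T.$$

For $\bar\Delta=\max\{0,\max_j\Delta_j\}$ they imply $\bar\Delta\le1+\bar\Delta/2$, that is, $\bar\Delta\le2$. After the step we therefore have $z_t\le3$, whereas the correct value exceeds $7$. The resulting ratio $\lambda_t/\lambda_+$ is too large by a factor greater than $e^4$.

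*Statement 3.* The gradient of (14) is $(z-u)/P$, and its Hessian is at least $I/P$. As $r^2=\mu/(4P)$, we get $\delta\le2r\|z-u\|$. So an update is hot if $\|z-u\|\le1/16$.

By Theorem 1 and Statement 1, only a finite range of $s$, independent of $\mu$, has to be checked. It therefore suffices to prove a strict inequality in the limit $\mu\to0$. In this limit $\omega=1$ and the coordinates decouple:

$$z_t^{s+1}e^{z_t^{s+1}}=z_t^se^{10},\qquad u_t^s=z_t^se^{10-z_t^s}.$$

For $s\le t-2$ we have $0\le u_t^s-z_t^s\le e^{10(s-t+1)}$. For $s\ge t+1$ we have $7\le z_t^s<10$ and

$$10-z_t^{s+1}=\ln(z_t^{s+1}/z_t^s)\le(10-z_t^s)/7.$$

Hence $0\le u_t^s-z_t^s\le31\cdot7^{t+1-s}$ for $s\ge t+5$. If $s$ is at distance at least $5$ from $T$, summing over $t$ gives $\|z^s-u^s\|\le0.02<1/16$. ∎

The conclusions rest on finitely many strict inequalities, so $\lambda^0$ can be made rational. Repeating the points then makes the start uniform without changing $K$ or $D$. The price is a very large $m$ and the loss of affine independence.

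## 6. REALIZATION WITH ONE NEWTON STEP PER UPDATE

Theorem 1 counts the cold updates but does not bound their cost. Lemma 2 suggests a way to avoid them, because its hypothesis can be tested before the Newton system is formed.

**NR Algorithm with one Newton step**

**input** constants $\sigma,G,M$; a lower limit $\mu\in[0,\mu_0]$ for the scaling parameter; $\bar a=1/\mu$ ($\bar a=\infty$ if $\mu=0$); $c=10^{-3}$

**begin** with $(x,\lambda,a):=(x^0,\lambda^0,a_0)$ and **repeat**

1. Put $\bar\tau:=\min\{2a,\bar a\}$ and
$$\chi(\tau):=\frac{G^2}{c^2\sigma}\max\{\tau,a_0\}\;h(\lambda,\lambda[\tau f(x)])^2.$$
2. If $\chi(\bar\tau)\le1$, put $\tau:=\bar\tau$. Otherwise find by bisection $\tau\in(0,\bar\tau)$ with $1/2\le\chi(\tau)\le1$.
3. Put $a:=\max\{\tau,a_0\}$ and $\lambda':=\lambda[\tau f(x)]$.
4. Solve $H(x,\lambda',a)\Delta x=-\nabla_xL(x,\lambda')$.
5. Put $\lambda:=\lambda'[a(f(x+\Delta x)-f(x))]$ and $x:=x+\Delta x$.

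**end**

The bisection terminates because $\chi$ is continuous and $\chi(0)=0$. It uses only the vector $f(x)$, at $O(m)$ operations per trial.

If $\tau\ge a_0$, the iteration is one full Newton step for $\mathcal L(\cdot,\lambda,\tau)$ followed by the usual update of the multipliers. We call a step

- *regular* if $\tau=\bar a$, that is, if it uses the prescribed $\mu$;
- *doubling* if $\tau=\bar\tau<\bar a$;
- *reduced* if $\tau<\bar\tau$.

A reduced step with $\tau<a_0$ is called *damped*.

Let $(x^s,\lambda^s,a_s)$ be the state after step $s$, and let $\tau_s$ be the value of $\tau$ used in that step. Put $b_{s-1}=a_{s-1}+\tau_s-a_s$. Then $0<b_{s-1}\le a_{s-1}$, with equality on the right unless step $s$ is damped. Define

$$A_k=\sum_{s<k}b_s+a_k=a_0+\sum_{s=1}^k\tau_s,\qquad\bar x^k=A_k^{-1}\Big(\sum_{s<k}b_sx^s+a_kx^k\Big),$$

and

$$K_0=(MR)^2,\qquad D_1=D+\Gamma/\mu_0,\qquad D_2=\max_i\ln(1/\lambda_i^0)+\Gamma/\mu_0.$$

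Note that $K_0\ge1$ and $D_1\le D_2$.

**Theorem 3** *Assume A1–A3 and let $0\le\mu\le\mu_0$. There is an absolute constant $C$ such that*

1. *if $\mu>0$, at most $C(K_0+\sqrt{KD_1})$ steps of the whole infinite run are not regular;*
2. *for $k\ge CK_0$,*
$$F(\bar x^k)-F^*\le CD_2\,\varepsilon_k,\qquad\sigma\|x^k-x^*\|^2\le CD_1\,\varepsilon_k,\qquad\text{where }\ \varepsilon_k=\frac{G^2D_1}{\sigma k^3}+\frac\mu k.$$

*Proof.* Let $\xi^s,p_s,r_s$ belong to the state $(x^s,\lambda^s,a_s)$, and let $\eta_s$ be its decrement. Put $\gamma_s=F^*-p_s+\eta_s^2$ and $\kappa_s=h(\lambda^{s-1},\lambda')^2/a_s$, where $\lambda'$ is the predictor of step $s$. The test ensures that $\kappa_s\le c^2r_s^2$ always, and that

$$\kappa_s\ge c^2r_s^2/2\quad\text{for reduced steps.}\tag{15}$$

*Step 1: one Newton step is enough.* We prove by induction that $\eta_s\le18c^2r_s$, that $\|x^s-x^*\|\le1.5R$, and that for $s\ge1$

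$$p_s-p_{s-1}\ge\kappa_s/40+64\eta_s^2-16\eta_{s-1}^2.\tag{16}$$

Initially $\eta_0=0$ and (2) holds. Also

$$p_0=-a_0^{-1}\ln E_{\lambda^0}e^{-a_0f(x^0)}\ge\min_if_i(x^0)\ge F^*-\Gamma.$$

Consider one step. We mark the new state by $+$ and put

$$\eta'=1.01\max\{1,\sqrt{a/a^+}\}\,\eta.$$

By (5), $(1+2c)\delta(x,\lambda,a^+)\le\eta'$. If $a^+\ge a$, then $\eta'=1.01\eta$ and $r\le2r^+$. If $a^+<a$, then the step is reduced and $\eta'\le18.2c^2r^+$, so (15) gives $\eta'^2\le0.001\kappa$. In both cases

$$\eta'\le37c^2r^+,\qquad\eta'^2\le1.03\eta^2+0.001\kappa.\tag{17}$$

By Lemma 2, the decrement $\delta=\delta(x,\lambda',a^+)$ satisfies

$$\delta\le2.01\sqrt\kappa+\eta'\le2.1cr^+.$$

The states $(x,\lambda',a^+)$ and $(x^+,\lambda^+,a^+)$ have the same function $\varphi$. Lemma 1 therefore gives $\eta^+\le8.4c\delta\le18c^2r^+$.

In the notation of Lemma 3, $\operatorname{osc}w\le a^+G\|\Delta x\|\le\delta/r^+\le0.03$. By convexity and (6), $L(x^+,\lambda)-L(x,\lambda)\ge-\eta'\delta$. So Lemma 3 gives

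$$p^+-p\ge\kappa/6-\eta'\delta.$$

The bounds on $\delta$ and $\eta^+$ imply

$$\eta'\delta\le\kappa/12+13.2\eta'^2,\qquad64(\eta^+)^2\le0.04\kappa+0.01\eta'^2.$$

Thus $p^+-p-64(\eta^+)^2\ge0.043\kappa-14\eta'^2$, and (17) proves (16).

Since $\|\Delta x\|\le2.1cR$, Lemma 1 also applies to the new state, whose index we denote by $s$. Together with $\varphi(x^*)\le F^*$ and strong convexity, it gives

$$\gamma_s\ge0,\qquad\sqrt\sigma\|x^s-x^*\|\le\sqrt{2\gamma_s}+2\eta_s.\tag{18}$$

Summing (16), we get

$$\gamma_s+\frac1{40}\sum_{j\le s}\kappa_j\le\Gamma.\tag{19}$$

Hence $\|x^s-x^*\|\le(\sqrt2+36c^2)R\le1.5R$, which completes the induction.

A damped step has $r_s^2=\sigma/M^2$. By (15) and (19), at most $80K_0/c^2$ steps are damped.

*Step 2: the analogue of (11).* For any $\nu\in S_m$, Lemma 3 and (9) give

$$\mathrm{KL}(\nu,\xi^s)-\mathrm{KL}(\nu,\xi^{s+1})\ge b_s(L(x^s,\nu)-p_s).$$

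For every $s$ we also have

$$\mathrm{KL}(\nu,\xi^s)-\mathrm{KL}(\nu,\lambda^s)=a_s(L(x^s,\nu)-p_s),$$

and for $s=0$ the right side is at most $a_0\Gamma$. We add the first relation for $s<k$ and the second for $s=k$. With $B_j=\sum_{s<j}b_s$, convexity and summation by parts yield

$$A_k(L(\bar x^k,\nu)-p_k)+\sum_{j=1}^kB_j(p_j-p_{j-1})\le\mathrm{KL}(\nu,\lambda^0)+a_0\Gamma.\tag{20}$$

Let $\beta_j=B_j+a_0$. Either $a_j=a_0$, or step $j$ is not damped and $a_j\le2a_{j-1}=2b_{j-1}$. Hence $a_j\le2\beta_j$, and consequently

$$\beta_{j+1}\le3\beta_j,\qquad A_j\le3\beta_j.\tag{21}$$

By (16) and (21),

$$\sum_{j=1}^k\beta_j(p_j-p_{j-1})\ge\frac1{40}\sum_{j=1}^k\beta_j\kappa_j+64\beta_k\eta_k^2.$$

Since $\gamma_k\ge0$, we have $a_0(p_k-p_0)\le a_0\Gamma+\beta_k\eta_k^2$. Adding this to (20), we obtain

$$A_k\big(L(\bar x^k,\nu)-F^*+\gamma_k+20\eta_k^2\big)+\frac1{40}\sum_{j=1}^k\beta_j\kappa_j\le\mathrm{KL}(\nu,\lambda^0)+2a_0\Gamma.$$

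Take for $\nu$ first a vertex of $S_m$ with $L(\bar x^k,\nu)=F(\bar x^k)$, and then $\lambda^*$. Using (18), we arrive at

$$F(\bar x^k)-F^*\le\frac{2D_2}{A_k},\qquad\sigma\|x^k-x^*\|^2\le\frac{8D_1}{A_k},\qquad\sum_j\beta_j\kappa_j\le80D_1.\tag{22}$$

*Step 3: counting.* By (15) and (22), the sum of $\beta_j/a_j^2$ over the reduced steps is at most $160G^2D_1/(c^2\sigma)$. Also $\beta_0/a_0^2=G/M\le G^2D_1/\sigma$, because $K_0\ge1$.

Every maximal run of doubling steps follows either the start or a reduced step. By (21), each doubling step multiplies $\beta_j/a_j^2$ by at most $3/4$. So the sum of $\beta_j/a_j^2$ over all steps that are not regular is at most

$$Q=C_1G^2D_1/\sigma,$$

where $C_1$ is an absolute constant.

Let $J$ be the set of steps among the first $k$ that are neither regular nor damped, and let $N=|J|$. Put $S_j=\sum_{i\in J,\,i\le j}a_i$, so that $S_j\le A_j\le3\beta_j$. Since $\sum_{j\in J}a_j/\sqrt{S_j}\le2\sqrt{S_k}$, Hölder's inequality gives

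$$N=\sum_{j\in J}\Big(\frac{S_j}{a_j^2}\Big)^{1/3}\Big(\frac{a_j}{\sqrt{S_j}}\Big)^{2/3}\le(12\,Q\,S_k)^{1/3}.$$

If $\mu>0$, then $S_k\le N/\mu$, and hence $N\le\sqrt{12Q/\mu}$. Together with the bound on the damped steps, this proves Statement 1.

If $k\ge160K_0/c^2$, at least half of the first $k$ steps are not damped. Then either $N\ge k/4$ and $A_k\ge k^3/(768Q)$, or at least $k/4$ steps are regular and $A_k\ge k/(4\mu)$. In both cases $1/A_k=O(\varepsilon_k)$, and (22) proves Statement 2. ∎

**Corollary 1** *With $\mu=0$ and uniform $\lambda^0$, the following numbers of linear systems suffice, including the one that gives $x^0$.*

1. *For quadratic $f_i$ satisfying A1–A2 and accuracy $\varepsilon$ in $F$:*
$$O\Big(1+\big(G^2D_2^2/(\sigma\varepsilon)\big)^{1/3}\Big),\qquad D_2=\ln m+\sqrt{\sigma\Gamma}/G.$$
2. *For the Chebyshev center problem and relative accuracy $\varepsilon\le1$: $O((\ln^2m/\varepsilon)^{1/3})$.*
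3. *For affine $f_i$ with $\|\nabla f_i\|\le G_1$, a solution of norm at most a known $R_1$, and accuracy $\varepsilon\le G_1R_1$, after the regularization described below: $O((G_1R_1\ln m/\varepsilon)^{2/3})$.*

*Proof.* In the first case take $M=1/R$, so that $K_0=1$. In the second take $\sigma=2$, $\Gamma=F(x^0)\le4F^*$ and $G=4\sqrt\Gamma$.

In the third case, raise every constant term $f_i(0)$ that is below $F(0)-2G_1R_1$ to that level. This does not decrease $F$ and does not change it on the ball $\|x\|\le R_1$. Then add $\sigma\|x\|^2/2$, with $\sigma=\varepsilon/R_1^2$, to every function. The optimal value increases by at most $\varepsilon/2$. Since $\|x^0\|\le G_1/\sigma$ and $G_1R_1\le G_1^2/\sigma$, we may take $G=2G_1$ and $\Gamma=G^2/\sigma$. It remains to apply the first case with accuracy $\varepsilon/2$. ∎

The examples of Section 5 also show that no choice of scaling parameters gives the exact method a better exponent, as long as its updates keep the property (12) of hot updates.

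**Proposition 1** *There is an absolute constant $c_1>0$ with the following property. For every $k\ge1$ there is a Chebyshev center problem, with a start for which $K_0=1$ and $D_1\le2$, such that if updates $0,\dots,k-1$ of (4) are made with arbitrary, possibly different, scaling parameters and each satisfies (12), then*

$$\sigma\|x^k-x^*\|^2\ge c_1\frac{G^2}{\sigma k^3}.$$

*Proof.* Use the problem of Theorem 2 with $T=\{1,\dots,4k\}$ and $P=10^6(4k)^2$. Then $D\le1$ and $\Gamma/\mu_0\le1$. Let update $s$ use $a=\alpha_s/\mu$, and put $\vartheta_s=\sum_{j<s}\alpha_j$. The exponent in (13) is now multiplied by $\alpha_s$. The bounds $q_t^s\le11$ and $z_t^s\le e^{10(\vartheta_s-t)}$ hold as before.

Suppose that $s<k$ is the first index with $\alpha_s>3$, and let $t=\lfloor\vartheta_s\rfloor+1\in T$. Since $\alpha\le4(1-e^{-10\alpha})$ for $0\le\alpha\le3$,

$$\sum_{j<s}\alpha_jz_t^{j+1}\le4\sum_{j<s}\big(e^{10(\vartheta_{j+1}-t)}-e^{10(\vartheta_j-t)}\big)\le4.$$

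As $z_t^s\le1$, condition (12) gives $z_t^{s+1}\le2$. Therefore

$$\ln q_t^{s+1}\ge10(\alpha_s-1)-4-2\alpha_s>10,$$

which contradicts $q_t^{s+1}\le11$.

Hence $\vartheta_k\le3k$, and $z_t^k\le1$ for all $t\ge3k$. At the solution $z_t=10$. Since $x_t=\rho z_t/P$, we get $\|x^k-x^*\|^2\ge81k\rho^2/P^2$. As $G^2/\sigma^2=4\rho^2$, the claim follows. ∎

## 7. CONCLUDING REMARKS

For the exponential transformation and strongly convex functions, a single inequality governs the hot start: the indices of the cold updates sum to $O(KD)$. The examples show why the index is the right weight. A cold update is caused there by a small multiplier that grows geometrically until it becomes significant. To arrive at update $s$ it must start exponentially small in $s$, and this contributes an amount of order $s/K$ to $D$.

Several questions remain open. Lemma 3 uses the exponential transformation in an essential way, and we do not know the corresponding result for the logarithmic, hyperbolic or log-sigmoid transformations. Our lower bounds use very uneven starting multipliers or very many repeated points, so they do not settle the uniform start with $m$ polynomial in $K$.

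Finally, the algorithm of Section 6 needs the constants $\sigma,G,M$, and we have not tested it numerically. The value $c=10^{-3}$ was chosen to simplify the proof. A practical version should adapt the test to the observed Newton decrements.
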